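# Robust Pricing without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells a durable product over discrete periods to a strategic customer who shares her discount factor. She knows only that his valuation lies in \([\underline v,\bar v]\), and she cannot commit to future prices. In each period she chooses a possibly random price to minimize her worst-case expected regret from that period on, measured against the payoff under full demand information. When the customer may arrive in any period, we show that the seller's equilibrium strategy is unique and attains the minimum regret achievable under full commitment. This holds for every discount factor in \((0,1)\) and every finite or infinite horizon, with no stationarity assumption on strategies. When the customer is known to be present at the start of an infinite season, we construct an explicit equilibrium and prove that no equilibrium has higher regret. If \(\underline v>0\), all equilibria have this regret. As the discount factor tends to one, it converges to \((\bar v^2-\underline v^2)/(2\bar v)\). The Coase conjecture therefore fails in every equilibrium of both models, and a sufficiently patient seller has strictly higher regret when she knows the arrival time.

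*Key words:* robust pricing, minimax regret, strategic consumers, limited commitment, Coase conjecture

## 1. Introduction

A firm that launches a product rarely knows what customers will pay or when they will appear. Robust pricing addresses this problem by replacing a demand forecast with a set of possible customers. Caldentey et al. (2017) and Liu (n.d.) take this approach to intertemporal pricing. They find the deterministic price path that minimizes worst-case regret when both valuations and arrival times are unknown.

For strategic customers, these solutions assume that the firm can bind itself to the announced path. Coase (1972) explained why this assumption matters. A firm whose price has been refused wants to lower it, and customers who foresee the reduction will wait. In the classical Bayesian model, frequent price changes drive the opening price to the lowest valuation. If the same happened to a robust seller, her guarantees would have little value without a commitment device.

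We remove commitment from Liu's model and find the opposite. If the arrival time is unknown and prices may be random, the seller loses nothing, and this is the only equilibrium outcome. A refused price never rules out a high-valuation customer who is about to arrive, so the seller always has a reason to avoid cheap sales. The main work is to show that this discipline supports exactly the optimal amount of price discrimination and excludes every self-fulfilling expectation of low prices.

### 1.1. Contributions

Our main results concern one strategic customer, a common discount factor \(\delta\in(0,1)\), and a seller who may randomize. In each period she minimizes her worst-case regret from that period on, taking her later decisions as given.

In Section 4, the customer may arrive in any period. Let \(R^*\) be the minimum regret over all mechanisms with full commitment. We prove that the seller has a unique equilibrium strategy and that her regret equals \(R^*\) after every history. She draws prices independently from an explicit distribution, which differs only in the last period of a finite season.

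In Section 5, the customer is known to arrive in the first period of an infinite season. We find the exact highest equilibrium regret and a random markdown policy that attains it. When \(\underline v>0\), every equilibrium has this regret and follows these markdowns down to \(\underline v\). We do not prove uniqueness in this second model when \(\underline v=0\).

Section 6 lets the length of a period go to zero. The first policy becomes a list price interrupted by Poisson sales, and the second becomes a smooth markdown. The table compares the limiting regrets for \(\bar v=1\).

| \(\underline v\) | Full commitment | No commitment, unknown arrival | No commitment, known arrival (highest regret) | Immediate sale at \(\underline v\) |
|---|---|---|---|---|
| 0 | 0.368 | 0.368 | 0.500 | 1.000 |
| 0.25 | 0.368 | 0.368 | 0.469 | 0.750 |
| 0.5 | 0.347 | 0.347 | 0.375 | 0.500 |

Section 7 shows that, with unknown arrival, commitment remains worthless when the customer may be less patient than the seller or when valuations lie in an arbitrary compact set. It also treats deterministic prices and, in a special case, a seller who counts past losses. Section 8 concludes. Proofs are in the Appendix.

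## 2. Related Literature

Bergemann and Schlag (2008) solve the static minimax-regret pricing problem. The value \(R^*\) and the distribution \(x^*\) used below are theirs. Our uncertainty set and full-information benchmark come from Caldentey et al. (2017) and Liu (n.d.), who assume commitment. Liu lists randomized prices and more general valuation sets as open directions.

In the Bayesian model, Fudenberg et al. (1985) and Gul et al. (1986) establish the Coase conjecture when the lowest valuation exceeds cost. Without this gap, Ausubel and Deneckere (1989) obtain a folk theorem. Conlisk et al. (1984) introduce a flow of new customers, and Sobel (1991) proves a folk theorem in that setting. In these folk theorems, high profits are one of many equilibrium outcomes. Board and Pycia (2014) obtain the monopoly price as the unique outcome when buyers have outside options. Our customer has no outside option.

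The closest work on regret without commitment is Kostadinov (2025). His seller minimizes lifetime regret relative to the best counterfactual payoff against each type, a benchmark determined in equilibrium. He finds that the commitment solution cannot be sustained and that the Coase conjecture holds. We keep Liu's benchmark, the payoff in the game with full information, which does not fall when customers come to expect low prices. Our results do not apply to Kostadinov's criterion. Libgober and Mu (2023) recover Coasian dynamics, in the gap case, for a seller who guards against worst-case buyer learning. Besanko et al. (2016) also study sequential bargaining under ambiguity.

We use consistent planning (Strotz 1955), which Hayashi (2009) and Schlag and Zapechelnyuk (2021) combine with regret criteria. Bounding the worst equilibrium payoff in terms of itself is an idea of Shaked and Sutton (1984). Random discounts for arriving buyers appear, under commitment, in Dilmé and Garrett (2022).

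## 3. Model Description

The season has \(N\le\infty\) periods. The customer has a private type \(\omega=(v,\tau)\). His valuation \(v\) lies in \(V=[\underline v,\bar v]\), where \(0\le\underline v<\bar v\). His arrival period \(\tau\) is a positive integer at most \(M\), where \(M\le N\). Liu's uncertainty set has \(M=N\), while \(M=1\) means that the arrival time is known. Production is costless. Both parties discount by \(\delta\in(0,1)\), and we write \(\varepsilon=1-\delta\).

A history \(h\) in period \(t\) lists the \(t-1\) earlier prices, none of which led to a sale. Histories are public, but the seller does not observe the arrival. At \(h\) she draws a price \(p\ge0\) from a distribution \(\sigma(h)\). The customer, if present, accepts or rejects it. Acceptance ends the game, and otherwise the history becomes \(hp\). Strategies are Borel measurable and may be mixed and history dependent.

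Let \(U(v\mid h)\) be the optimal expected discounted utility of a customer who is present at \(h\), with \(U=0\) after period \(N\). An optimal customer

\[
\text{accepts if } v-p>\delta U(v\mid hp),\qquad \text{rejects if } v-p<\delta U(v\mid hp). \tag{1}
\]

The function \(U(\cdot\mid h)\) is nondecreasing and 1-Lipschitz. Hence \(v-\delta U(v\mid hp)\) is continuous and strictly increasing in \(v\).

A fully informed seller collects \(v\) at time \(\tau\). If \(d\) is the purchase period, the regret at \(h\), in period-\(t\) units, is

\[
\rho(\omega\mid h)=\delta^{(\tau-t)^+}v-\mathbb E[\delta^{d-t}p_d\mid h],
\]

where revenue is zero if there is no sale. For a present customer who behaves optimally, utility and revenue sum to at most \(v\), so

\[
0\le U(v\mid h)\le\rho(\omega\mid h)\le v. \tag{2}
\]

Conditional on the current price, the regret is

\[
\rho(\omega\mid h,p)=
\begin{cases}
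v-p&\text{if he accepts},\\
\varepsilon v+\delta\rho(\omega\mid hp)&\text{if he rejects},\\
\delta\rho(\omega\mid hp)&\text{if he has not arrived}.
\end{cases} \tag{3}
\]

We average the first two lines if he mixes, and we set \(\rho=v\) after period \(N\).

Let \(\mathcal D(h)\) be the set of types that the seller considers possible. Initially it contains all types. The set \(\mathcal D(hp)\) consists of the types in \(\mathcal D(h)\) who have not arrived or who reject \(p\) with positive probability. If there are none, \(\mathcal D(hp)\) may be any nonempty set of types.

**Definition 1.** An *equilibrium* consists of strategies and sets \(\mathcal D(h)\) as above such that, after every history, the customer's strategy is optimal following every price, and \(\sigma(h)\) minimizes

\[
\sup_{\omega\in\mathcal D(h)}\int\rho(\omega\mid h,p)\,\lambda(dp)
\]

over all price distributions \(\lambda\). We denote the minimum by \(R(h)\). Its value in period 1 is the *regret of the equilibrium*.

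In period 1 the objective is Liu's regret, averaged over the random prices. The seller controls only the current draw, because she cannot bind her later decisions. For a worst-case criterion this requirement is weaker than excluding multiperiod deviations. Our statements about all equilibria therefore also cover any equilibria that meet the stronger requirement.

We next describe what commitment can achieve. A *mechanism* is a pair \(x:V\to[0,1]\), \(\pi:V\to\mathbb R\) such that

\[
U(v):=vx(v)-\pi(v)\ge\max\{0,\;vx(v')-\pi(v')\}\qquad\text{for all }v,v'\in V.
\]

Its regret is \(\sup_v\{v-\pi(v)\}\). Any selling procedure induces a mechanism for the customers who arrive in a given period, with \(x\) the discounted probability of sale and \(\pi\) the discounted payment. Define

\[
a=\max\{\underline v,\bar v/e\},\qquad R^*=a\ln(\bar v/a),
\]
\[
x^*(v)=\bigl(1+\ln(v/\bar v)\bigr)\mathbb 1(v\ge a),\qquad
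U^*(v)=\int_{\underline v}^v x^*,\qquad \pi^*(v)=vx^*(v)-U^*(v).
\]

For \(v\ge a\), we have \(U^*(v)=R^*+v\ln(v/\bar v)\) and \(\pi^*(v)=v-R^*\). On all of \(V\),

\[
U^*(v)\le v-\pi^*(v)\le R^*. \tag{4}
\]

A committed seller attains regret \(R^*\) by drawing one price with distribution function \(x^*\) and keeping it for the whole season. The next lemma recovers the optimality of \(R^*\) and adds a bound on the customer's utility.

**Lemma 1.** *If a mechanism has regret \(R\), then \(R\ge R^*\) and \(U\le U^*+R-R^*\) on \(V\). If \(R=R^*\), then \(U=U^*\).*

## 4. Selling to a Customer with Unknown Arrival Time

Without commitment, the seller cannot promise to keep a price. We therefore reproduce the mechanism \((x^*,\pi^*)\) with a new draw in each period.

**Definition 2.** For \(z\in V\), let

\[
q(z)=z-\delta U^*(z),\qquad G(z)=\frac{\varepsilon x^*(z)}{1-\delta x^*(z)}.
\]

In each period \(t<N\), the policy \(\sigma^*\) draws a threshold valuation \(z\) with distribution function \(G\), independently of the past, and posts \(q(z)\). If \(N<\infty\), it draws the last price from \(x^*\).

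**Lemma 2.** *If \(z\) has distribution function \(G\), then for every \(v\in V\),*

\[
\mathbb E\,(q(v)-q(z))^+=\varepsilon U^*(v), \tag{5}
\]
\[
\mathbb E[q(z)\mathbb 1(z\le v)]=(\varepsilon+\delta G(v))\,\pi^*(v), \tag{6}
\]
\[
\mathbb E\bigl[(v-q(z))\mathbb 1(z\le v)+(\varepsilon v+\delta R^*)\mathbb 1(z>v)\bigr]\le R^*. \tag{7}
\]

Now consider an arbitrary equilibrium in which tomorrow's regret is at most \(R^*+c\). Every valuation is still possible tomorrow, so Lemma 1 bounds the customer's utility from waiting by \(\delta(U^*+c)\). The seller can offset this extra utility by cutting today's prices by \(\delta c\). Her excess regret today is then at most \(\delta c\).

**Lemma 3.** *Fix an equilibrium. For \(t\le M\), let \(c_t\) be the supremum of \(R(h)-R^*\) over histories in period \(t\). Then \(R(h)\ge R^*\) at all such histories, and \(c_t\le\delta c_{t+1}\) for \(t<M\). If \(M=N<\infty\), then \(c_N=0\).*

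This leads to our main result.

**Proposition 1. (Commitment has no value)** *Let \(M=N\le\infty\). There is an equilibrium in which the seller uses \(\sigma^*\). In every equilibrium and after every history,*

\[
\sigma(h)=\sigma^*(h),\qquad U(\cdot\mid h)=U^*,\qquad R(h)=R^*.
\]

The equilibrium uses no punishments or reputation, since the seller's behavior does not depend on past prices. When \(\underline v\le\bar v/e\), her regret is \(\bar v/e\) and she never charges less than \(\bar v/e\), however often she can change prices.

## 5. Selling to a Customer with Known Arrival Time

Let \(M=1\) and \(N=\infty\). Rejections now remove high valuations for good, as in Coase's argument. Write \(\theta(h)\) for the supremum of the valuations in \(\mathcal D(h)\).

**Definition 3.** Let \(\gamma=\varepsilon^{\varepsilon/\delta}\), which lies in \((1/e,1)\). Let \(Z_1,Z_2,\dots\) be independent, with

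\[
\mathbb P(Z_n\le y)=\frac{y^{\delta/\varepsilon}-\varepsilon}{\delta},\qquad \gamma\le y\le1.
\]

Starting from \(z_0=\theta\in V\), define thresholds \(z_n=\max\{\underline v,\theta Z_1\cdots Z_n\}\), and set

\[
P(\theta)=\varepsilon\sum_{n\ge0}\delta^n\,\mathbb E z_n,\qquad
W(\theta)=\frac{\theta-P(\theta)}{\delta}.
\]

The *markdown policy* starts from \(z_0=\bar v\) and posts \(P(z_t)\) in period \(t\).

**Proposition 2. (Equilibrium markdowns)** *Let \(M=1\) and \(N=\infty\).*

*a) The markdown policy is the price process of an equilibrium with regret \(W(\bar v)\).*

*b) In every equilibrium, \(R(h)\le W(\theta(h))\) after every history.*

*c) If \(\underline v>0\), every equilibrium has regret \(W(\bar v)\), and its prices have the law of the markdown policy up to the first posting of \(\underline v\).*

For \(\underline v=0\), the formula reduces to \(W(\theta)=\gamma\theta/(1+\delta\gamma)\).

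A Bayesian seller with a smooth prior gives little weight to the few customers at the top of the remaining range, so she gains by moving through that range quickly. A robust seller gives full weight to the top customer whenever he is the worst case. Faster markdowns raise her regret against him, and slower markdowns raise it against those who wait. The distribution of \(Z_n\) balances these two losses.

**Corollary 1. (The cost of knowing the arrival time)** *Let \(M=1\), \(N=\infty\) and \(\underline v<\gamma\bar v\). Every equilibrium has regret strictly greater than \(R^*\).*

Since \(\gamma\to1\) as \(\delta\to1\), the condition holds for every sufficiently patient seller. Thus a smaller uncertainty set can give a worse guarantee, which cannot happen under commitment. The loss is bounded by a term that decays geometrically in the length of the arrival window.

**Corollary 2. (Finite arrival window)** *Let \(M<N=\infty\). An equilibrium exists, and the regret \(R\) of every equilibrium satisfies*

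\[
R^*\le R\le R^*+\delta^{M-1}\bigl(W(\bar v)-R^*\bigr).
\]

## 6. Continuous-Time Pricing

Let each period have length \(\Delta\), and let \(\delta=e^{-r\Delta}\) for a fixed rate \(r>0\).

**Proposition 3. (Frequent price changes)** *Let \(N=\infty\) and \(\Delta\to0\).*

*a) Under \(\sigma^*\), the price in any given period converges in probability to \(\bar v-R^*\). For \(a\le z<\bar v\), the times at which the threshold is at most \(z\) converge to a Poisson process with rate*

\[
r\left(\frac1{\ln(\bar v/z)}-1\right).
\]

*b) Under the markdown policy,*

\[
W(\bar v)\to\frac{\bar v^2-\underline v^2}{2\bar v}.
\]

*The price at calendar time \(s\) converges in probability to \((\theta_s^2+\underline v^2)/(2\theta_s)\), where \(\theta_s=\max\{\underline v,\bar ve^{-rs}\}\).*

The Coasian outcome, an immediate sale at \(\underline v\), has regret \(\bar v-\underline v\). We have

\[
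R^*\le\frac{\bar v^2-\underline v^2}{2\bar v}<\bar v-\underline v.
\]

By Propositions 1 and 2(b), no sequence of equilibria of either model approaches that outcome.

## 7. Extensions

### 7.1. Mix of Myopic and Strategic Consumers

Suppose that nature also selects the customer's discount factor \(\beta\in[0,\delta]\), while the seller still uses \(\delta\). The case \(\beta=0\) is a myopic customer.

**Proposition 4.** *Let \(M=N\) and let \(\beta\in[0,\delta]\) be part of the customer's private type. An equilibrium exists, and in every equilibrium \(\sigma=\sigma^*\) and \(R(h)=R^*\) after every history.*

### 7.2. General Valuation Sets

For a nonempty compact set \(V\subset[0,\infty)\), let \(R^*(V)\) be the infimum of the regrets of all mechanisms on \(V\).

**Proposition 5.** *Let \(M=N\) and let \(V\) be any such set. An equilibrium exists, and in every equilibrium \(R(h)=R^*(V)\) after every history.*

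### 7.3. Deterministic Prices

We now restrict both \(\sigma(h)\) and the deviations in Definition 1 to deterministic prices.

**Proposition 6.** *Suppose prices are deterministic.*

*a) If \(M=N\) and \(\underline v<\bar v/2\), the constant price \(\bar v/2\) is an equilibrium policy, and every equilibrium has regret \(\bar v/2\).*

*b) If \(M=1\) and \(N=\infty\), Propositions 2(a), 2(b) and 3(b) hold with each \(Z_n\) replaced by the constant \(1/(1+\varepsilon)\).*

Randomization is thus not needed for the Coase conjecture to fail, but it is needed for Proposition 1. For example, with \(N=2\) and \(\underline v=0\), the committed deterministic markdown in Liu (n.d., Proposition 5) has regret \(\bar v/(2+\delta-\delta^2)<\bar v/2\). Part (a) shows that this policy is not an equilibrium outcome.

### 7.4. Lifetime Regret

Finally, suppose the seller also counts the cost of past delay. With \(M=1\), her loss in period \(t\) is then \((1-\delta^{t-1})v+\delta^{t-1}\rho(\omega\mid h)\).

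**Proposition 7.** *Let \(M=1\), \(N=\infty\) and \(\underline v=0\). Suppose prices are deterministic and the seller minimizes this lifetime loss in each period. An equilibrium exists, and every equilibrium has regret between \(\bar v/e\) and \(e^{\varepsilon/2}\,\bar v/e\).*

In this case, too, the Coase conjecture fails. The contrast with Kostadinov (2025) therefore persists when past losses are counted.

## 8. Concluding Remarks

A seller who minimizes regret against the full-information payoff, and who may randomize, needs no commitment when the customer can arrive at any time. Her unique equilibrium policy is as good as any mechanism. If she knows that the customer is already present, the Coase conjecture still fails, but her regret is strictly higher when she is sufficiently patient.

We leave open the full equilibrium set when the arrival time is known and \(\underline v=0\). Another open question is the effect of limited inventory, which makes one customer's gain from waiting depend on the others.

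## References

Ausubel, L. M., R. J. Deneckere. 1989. Reputation in bargaining and durable goods monopoly. *Econometrica* 57, 511–531.

Bergemann, D., K. Schlag. 2008. Pricing without priors. *Journal of the European Economic Association* 6, 560–569.

Besanko, D., J. Tong, J. Wu. 2016. Dynamic game under ambiguity: The sequential bargaining example, and a new "Coase conjecture." Discussion Paper 1606, University of Southampton.

Board, S., M. Pycia. 2014. Outside options and the failure of the Coase conjecture. *American Economic Review* 104, 656–671.

Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Operations Research* 65, 104–129.

Coase, R. H. 1972. Durability and monopoly. *Journal of Law and Economics* 15, 143–149.

Conlisk, J., E. Gerstner, J. Sobel. 1984. Cyclic pricing by a durable goods monopolist. *Quarterly Journal of Economics* 99, 489–505.

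Dilmé, F., D. Garrett. 2022. A dynamic theory of random price discounts. Working paper.

Fudenberg, D., D. Levine, J. Tirole. 1985. Infinite-horizon models of bargaining with one-sided incomplete information. A. Roth, ed., *Game-Theoretic Models of Bargaining*. Cambridge University Press.

Gul, F., H. Sonnenschein, R. Wilson. 1986. Foundations of dynamic monopoly and the Coase conjecture. *Journal of Economic Theory* 39, 155–190.

Hayashi, T. 2009. Stopping with anticipated regret. *Journal of Mathematical Economics* 45, 479–490.

Kostadinov, R. 2025. Regret in durable-good monopoly. *Theoretical Economics*, forthcoming version of November 2025.

Libgober, J., X. Mu. 2023. Coasian dynamics under informational robustness. arXiv:2202.04616.

Liu, Y. n.d. Robust pricing in discrete time. Working paper, New York University.

Schlag, K., A. Zapechelnyuk. 2021. Compromise, don't optimize: Generalizing perfect Bayesian equilibrium to allow for ambiguity. arXiv:2003.02539.

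Shaked, A., J. Sutton. 1984. Involuntary unemployment as a perfect equilibrium in a bargaining model. *Econometrica* 52, 1351–1364.

Sobel, J. 1991. Durable goods monopoly with entry of new consumers. *Econometrica* 59, 1455–1485.

Strotz, R. H. 1955. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23, 165–180.

## Appendix

A customer with \(v=0\) generates no regret, so we ignore him when proving upper bounds. By (1) and (2), a present customer with \(v>0\) always accepts the price zero.

**Proof of Lemma 1.** The incentive constraints make \(U\) convex, nondecreasing and 1-Lipschitz, with \(U'=x\) almost everywhere. On \([a,\bar v]\), let

\[
\varphi(v)=\frac{U(v)-R}{v}-\ln\frac v{\bar v}.
\]

Then \(\varphi'(v)=(\pi(v)+R-v)/v^2\ge0\) almost everywhere. Also \(\varphi(\bar v)\le0\), because \(U(\bar v)\le\bar v-\pi(\bar v)\le R\). Hence \(\varphi\le0\), which is the claimed bound on \([a,\bar v]\). For \(v\le a\), we get \(0\le U(v)\le U(a)\le R-R^*\). This completes the bound and shows that \(R\ge R^*\).

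If \(R=R^*\), then \(U=0\) on \([\underline v,a]\) and \(\varphi(a)=0\). Thus \(\varphi\equiv0\) and \(U=U^*\). □

**Proof of Lemma 2.** We have \(q'=1-\delta x^*\ge\varepsilon\) almost everywhere. The left side of (5) equals \(\int_{\underline v}^v q'G=\varepsilon\int_{\underline v}^v x^*\), which proves (5). It follows that

\[
\mathbb E[q(z)\mathbb 1(z\le v)]=G(v)q(v)-\varepsilon U^*(v)=vG(v)-(\varepsilon+\delta G(v))U^*(v).
\]

Since \(G=(\varepsilon+\delta G)x^*\), this is (6). By (4) and (6), with \(G=G(v)\), the left side of (7) is at most

\[
vG-(\varepsilon+\delta G)(v-R^*)+(1-G)(\varepsilon v+\delta R^*)=R^*.\qquad\square
\]

**Proof of Lemma 3.** At a history \(h\) in period \(t\le M\), the set \(\mathcal D(h)\) contains \(V\times\{t\}\). These types can imitate one another or never buy, so they induce a mechanism with regret at most \(R(h)\). Lemma 1 gives

\[
R(h)\ge R^*,\qquad U(\cdot\mid h)\le U^*+c_t. \tag{8}
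\]

Let \(t<M\), \(c=c_{t+1}\) and \(\eta>0\). Consider the deviation that draws \(z\) from \(G\) and posts \(p=(q(z)-\delta c-\eta)^+\). A type in \(\mathcal D(h)\) falls into one of three cases.

(i) He is present and \(v\ge z\). If \(p>0\), then by (8),

\[
v-p\ge v-q(v)+\delta c+\eta=\delta(U^*(v)+c)+\eta>\delta U(v\mid hp).
\]

So he accepts, as he also does if \(p=0\). The regret is at most \(v-q(z)+\delta c+\eta\).

(ii) He is present and \(v<z\). If he rejects with positive probability, he belongs to \(\mathcal D(hp)\), and rejection gives regret at most \(\varepsilon v+\delta(R^*+c)\). Acceptance gives regret at most \(\delta U^*(v)+\delta c+\eta\). By (4), both quantities are at most \(\varepsilon v+\delta R^*+\delta c+\eta\).

(iii) He has not arrived. The regret is at most \(\delta(R^*+c)\).

Averaging over \(z\) and using (7), the deviation has worst-case regret at most \(R^*+\delta c+\eta\). Letting \(\eta\to0\) gives \(c_t\le\delta c_{t+1}\).

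If \(t=M=N\), draw \(z\) from \(x^*\) and post \((z-\eta)^+\). Every type with \(v\ge z\) accepts, and \(\mathbb E[z\mathbb 1(z\le v)]=\pi^*(v)\). By (4), the regret is at most \(R^*+\eta\). Hence \(c_N=0\). □

**Proof of Proposition 1.** *Existence.* By (5),

\[
U^*(v)=\mathbb E\max\{v-q(z),\delta U^*(v)\}.
\]

In a last period, \(\mathbb E(v-p)^+=U^*(v)\). So \(U^*\) solves the customer's discounted Bellman equations under \(\sigma^*\). It is therefore optimal for him to accept exactly when \(p\le q(v)\), or when \(p\le v\) in period \(N\).

His expected payment in a last period is \(\pi^*(v)\). In earlier periods it satisfies

\[
\pi_t(v)=\mathbb E[q(z)\mathbb 1(z\le v)]+\delta(1-G(v))\pi_{t+1}(v).
\]

By (6), the unique bounded solution is \(\pi_t=\pi^*\). Thus every type has regret at most \(R^*\). The customer's strategy remains optimal after any change in the current price distribution. The current arrivals then induce a mechanism, so by Lemma 1 no deviation has regret below \(R^*\).

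*Uniqueness.* Lemma 3 gives \(c_t=0\) for all \(t\). For finite \(N\) this follows by backward induction, and for \(N=\infty\) it follows from \(0\le c_t\le\delta^n c_{t+n}\le\delta^n\bar v\). Hence \(R(h)=R^*\) at every history, and Lemma 1 gives \(U(\cdot\mid h)=U^*\).

For \(t<N\), the customer's Bellman equation now reads

\[
\int(q(v)-p)^+\,\sigma(h)(dp)=\varepsilon U^*(v)=\mathbb E(q(v)-q(z))^+,\qquad v\in V.
\]

Taking \(v=\underline v\) shows that \(\sigma(h)\) has no mass below \(q(\underline v)\). Taking right derivatives with respect to \(y=q(v)\) shows that the distribution functions of \(p\) and \(q(z)\) agree on \([q(\underline v),q(\bar v))\). Since \(G(\bar v-)=1\), the two laws coincide. In period \(N\), the same argument applied to \(\int(v-p)^+\sigma(h)(dp)=U^*(v)\) identifies the distribution \(x^*\). □

We next prepare the proof of Proposition 2. By Definition 3, \(P\) is convex with slopes in \([\varepsilon,1]\), and \(P(\underline v)=\underline v\). Let \(P'\) be a nondecreasing selection of these slopes. The function \(W\) is nondecreasing, and \(W(\underline v)=0\). Conditioning on \(z_1\) gives \(P(\theta)=\varepsilon\theta+\delta\mathbb EP(z_1)\), or equivalently

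\[
W(\theta)=\mathbb E[\theta-z_1+\delta W(z_1)]. \tag{9}
\]

Define

\[
\ell(\theta)=\max\{\underline v,\gamma\theta\},\qquad
g(v,z)=\delta W(z)+(v-z)\mathbb 1(z\le v)+\varepsilon v\,\mathbb 1(z>v).
\]

For \(z\le v\), we have \(g(v,z)=v-P(z)\). If a random \(z\in[\underline v,\theta]\) has distribution function \(H\), then for \(v\in[\underline v,\theta]\),

\[
\mathbb Eg(v,z)-\mathbb Eg(\theta,z)=\varepsilon v(1-H(v))-\int_v^\theta H. \tag{10}
\]

**Lemma 4.** *For \(v\in[\underline v,\theta]\), \(\;\mathbb Eg(v,z_1)=W(\theta)-\varepsilon(\ell(\theta)-v)^+\).*

**Proof of Lemma 4.** The case \(\theta=\underline v\) is immediate. Otherwise, on \([\ell(\theta),\theta]\), the distribution function of \(z_1\) satisfies

\[
\varepsilon+\delta H(v)=(v/\theta)^{\delta/\varepsilon}=\varepsilon vH'(v).
\]

The right side of (10) has derivative \(\varepsilon+\delta H-\varepsilon vH'=0\) there, and it vanishes at \(\theta\). If \(\ell(\theta)>\underline v\), then \(H=0\) on \([\underline v,\ell(\theta)]\), so its slope on that interval is \(\varepsilon\). Finally, \(\mathbb Eg(\theta,z_1)=W(\theta)\) by (9). □

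We also need a worst-case distribution for nature. For \(\theta>0\), set \(F_\theta=0\) below \(\ell(\theta)\) and

\[
F_\theta(v)=v^{-1/\varepsilon}\int_{\ell(\theta)}^vP'(y)\,d\bigl(y^{1/\varepsilon}\bigr),\qquad \ell(\theta)\le v\le\theta.
\]

Let \(f_\theta=F_\theta'\) and \(m_\theta=1-F_\theta(\theta)\). Let \(\mu_\theta\) have density \(f_\theta\) and an atom \(m_\theta\) at \(\theta\). Put \(J_\theta(z)=\int g(v,z)\,\mu_\theta(dv)\).

**Lemma 5.** *a) \(\mu_\theta\) is a probability measure, with \(m_\theta\ge\gamma^{1/\varepsilon}\) and \(f_\theta>0\) almost everywhere on \((\ell(\theta),\theta)\).*

*b) For \(z\in[\underline v,\theta]\), \(J_\theta(z)\ge W(\theta)\), with equality exactly when \(z\ge\ell(\theta)\).*

*c) For positive \(z\in[\underline v,\theta]\), let \(K=(\theta/z)^{1/\varepsilon}\). Then \(f_\theta\le Kf_z\) almost everywhere below \(z\), and \(1-F_\theta(z)\le Km_z\).*

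**Proof of Lemma 5.** Almost everywhere on \((\ell(\theta),\theta)\), we have \(\varepsilon vf_\theta=P'-F_\theta\). Monotonicity of \(P'\) gives

\[
F_\theta(v)\le P'(v)\bigl(1-(\ell(\theta)/v)^{1/\varepsilon}\bigr). \tag{11}
\]

Together with \(\varepsilon\le P'\le1\), this proves (a).

For (b), \(J_\theta\) is absolutely continuous on \([\underline v,\theta]\), with

\[
J_\theta'(z)=F_\theta(z)+\varepsilon zf_\theta(z)-P'(z)
\]

almost everywhere. This is negative below \(\ell(\theta)\) and zero above it. Both \(z_1\) and \(\mu_\theta\) are supported on \([\ell(\theta),\theta]\). By Lemma 4 and Fubini's theorem, the constant value of \(J_\theta\) on that interval is \(\mathbb EJ_\theta(z_1)=W(\theta)\).

For (c), note that \(\ell(\theta)/\ell(z)\le\theta/z\). For \(\ell(\theta)\le v\le z\), monotonicity of \(P'\) and (11) give

\[
F_z(v)-F_\theta(v)\le P'(v)\,\frac{\ell(\theta)^{1/\varepsilon}-\ell(z)^{1/\varepsilon}}{v^{1/\varepsilon}}
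\le(K-1)\bigl(P'(v)-F_z(v)\bigr).
\]

Hence \(P'-F_\theta\le K(P'-F_z)\) and \(1-F_\theta\le K(1-F_z)\) on this interval. Below \(\ell(\theta)\), we have \(f_\theta=0\). It remains to check the last claim when \(z<\ell(\theta)\). In that case \(z<\gamma\theta\), so \(Km_z\ge1\) by (a). □

**Proof of Proposition 2.** We identify types with valuations.

*Part (a): strategies.* Extend \(P^{-1}\) by \(\underline v\) below \(\underline v\) and by \(\bar v\) above \(P(\bar v)\). Start in state \(\bar v\). In state \(\theta\), the seller draws \(z_1\) from \(z_0=\theta\) and posts \(P(z_1)\). After any price \(p\), the new state is \(z=\min\{\theta,P^{-1}(p)\}\).

A type \(v\le\theta\) accepts exactly when \(v>z\) or \(p\le\underline v\). Types above \(\theta\) follow (1) and accept when indifferent. If all remaining types accept, set \(\mathcal D(hp)=\{\underline v\}\). Then \(\mathcal D(h)=[\underline v,\theta]\) at every history.

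*The customer's incentives.* After the state moves to \(z\), future prices are \(P(z_1),P(z_2),\dots\), with \(z_0=z\). By the Markov property, any stopping time \(d\ge1\) gives utility

\[
\mathbb E\bigl[\delta^d(v-P(z_d))\bigr]=\varepsilon\,\mathbb E\sum_{n\ge d}\delta^n(v-z_n).
\]

The thresholds are nonincreasing, so the best such utility is \(\varepsilon\sum_{n\ge1}\delta^n\mathbb E(v-z_n)^+\). The gain from accepting \(P(z)\) instead is

\[
\varepsilon(v-z)-\varepsilon\sum_{n\ge1}\delta^n\,\mathbb E(z_n-v)^+,
\]

which has the sign of \(v-z\). This verifies the customer's rule when \(p=P(z)\). If \(p>P(z)\), then \(z=\theta\) and all \(v\le\theta\) prefer to reject. If \(p<P(z)\), then \(z=\underline v\) and all types prefer to accept.

*The regret.* Write \(\rho(v\mid\theta)\) for the regret in state \(\theta\), and let \(s(v,\theta)=W(\theta)-\rho(v\mid\theta)\). Since \(z_1\) has no atom above \(\underline v\), type \(v\le\theta\) almost surely accepts exactly when \(z_1\le v\). By (3) and Lemma 4,

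\[
s(v,\theta)=\varepsilon(\ell(\theta)-v)^++\delta\,\mathbb E[s(v,z_1)\mathbb 1(z_1>v)]. \tag{12}
\]

Iterating, and using that \(\ell\) is nondecreasing, shows that \(s(v,\theta)\ge0\), with equality exactly when \(v\ge\ell(\theta)\). So the worst-case regret is \(W(\theta)\).

*The seller's incentives.* There is nothing to prove if \(\theta=\underline v\). Otherwise, take any price \(p\), with new state \(z\), and any \(v\in[\ell(\theta),\theta]\). If \(v\) accepts, then \(v\ge z\) and \(p\le P(z)\), so the regret is at least \(g(v,z)\). If \(v\) rejects, then \(\ell(z)\le v\le z\), so the regret is \(\varepsilon v+\delta W(z)\ge g(v,z)\). By Lemma 5(b), every price has average regret at least \(W(\theta)\) under \(\mu_\theta\). No price distribution can therefore have a smaller worst-case regret.

*Part (b).* Fix any equilibrium and let \(c=\sup_h\,(R(h)-W(\theta(h)))^+\). At \(h\), with \(\theta=\theta(h)\), consider drawing \(z=z_1\) from \(z_0=\theta\) and posting \(p=(P(z)-\delta c-\eta)^+\), where \(\eta>0\).

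Suppose that a type in \(\mathcal D(h)\) with positive valuation rejects with positive probability. Then \(p>0\), and \(\mathcal D(hp)\) is the set of rejecting types. Let \(\theta'=\theta(hp)\). By (1) and (2), each of these types satisfies

\[
v-p\le\delta U(v\mid hp)\le\delta R(hp)\le\delta W(\theta')+\delta c.
\]

Taking the supremum over them gives \(P(\theta')\le p+\delta c<P(z)\), so \(\theta'<z\). A rejecting type therefore has \(v<z\) and regret at most \(g(v,z)+\delta c\). An accepting type has regret at most

\[
v-P(z)+\delta c+\eta\le g(v,z)+\delta c+\eta.
\]

Lemma 4 now gives \(R(h)\le W(\theta)+\delta c+\eta\). Hence \(c\le\delta c\), so \(c=0\).

*Part (c): the regret.* Fix any equilibrium. Call \(h\) *regular* if \(\theta=\theta(h)>\underline v\) and \([\underline v,\theta)\subseteq\mathcal D(h)\). The initial history is regular. At a regular history, define

\[
s(v\mid h)=W(\theta)-\rho(v\mid h),\qquad b(h)=W(\theta)-U(\theta\mid h),
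\]
\[
\Lambda(h)=\int s(v\mid h)f_\theta(v)\,dv+m_\theta\,b(h).
\]

Part (b), inequality (2) and continuity of \(U\) imply that \(s(v\mid h)\ge0\) for \(v<\theta\) and that \(b(h)\ge0\). Thus \(0\le\Lambda\le\bar v\). Because \(\underline v>0\),

\[
S:=\sup_{h\text{ regular}}\theta(h)^{-1/\varepsilon}\Lambda(h)<\infty.
\]

For a regular \(h\) and a price \(p\), let

\[
z=z(p)=\sup\{v\in[\underline v,\theta]:v-\delta U(v\mid hp)<p\},
\]

with \(z=\underline v\) if the set is empty. Types below \(z\) reject, and types in \((z,\theta]\) accept. Let \(u(p)=\max\{\theta-p,\delta U(\theta\mid hp)\}\) and

\[
A(p)=\int\rho(v\mid h,p)f_\theta(v)\,dv+m_\theta\,u(p).
\]

By construction,

\[
\int A(p)\,\sigma(h)(dp)=W(\theta)-\Lambda(h). \tag{13}
\]

If \(z=\underline v\), then \(p\le\underline v\), and

\[
A(p)=J_\theta(\underline v)+\underline v-p\ge W(\theta). \tag{14}
\]

If \(z>\underline v\), then \(hp\) is regular and \(\theta(hp)=z\). Moreover \(p\ge z-\delta U(z\mid hp)\), with equality when \(z<\theta\). Consequently,

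\[
\begin{aligned}
\rho(v\mid h,p)&=g(v,z)-\delta s(v\mid hp)&&(v<z),\\
\rho(v\mid h,p)&=g(v,z)-\delta b(hp)&&(z<v<\theta),\\
u(p)&=g(\theta,z)-\delta b(hp).
\end{aligned} \tag{15}
\]

The last line also holds when \(z=\theta\). By Lemma 5(b) and (c),

\[
\begin{aligned}
A(p)&=J_\theta(z)-\delta\left[\int_{\underline v}^z s(v\mid hp)f_\theta(v)\,dv+(1-F_\theta(z))\,b(hp)\right]\\
&\ge W(\theta)-\delta(\theta/z)^{1/\varepsilon}\Lambda(hp)
\;\ge\;W(\theta)-\delta\,\theta^{1/\varepsilon}S.
\end{aligned} \tag{16}
\]

Equations (13), (14) and (16) give \(S\le\delta S\). So \(S=0\). By Lemma 5(a), every regular history has \(b(h)=0\) and \(s(v\mid h)=0\) for almost every \(v\in(\ell(\theta),\theta)\). In particular, \(R(h)=W(\theta)\).

*Part (c): the prices.* We now have \(A(p)\ge W(\theta)\) for all \(p\), and (13) forces equality almost surely. By Lemma 5(b) and (14), almost surely \(z\ge\ell(\theta)\), and \(p=\underline v\) when \(z=\underline v\). Since \(b(hp)=0\), we also have \(p=P(z)\) when \(\underline v<z<\theta\).

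Let \(H\) be the distribution function of \(z\). Averaging (15) and using Fubini's theorem gives

\[
\mathbb Eg(v,z)=W(\theta)=\mathbb Eg(\theta,z)
\]

for almost every \(v\in(\ell(\theta),\theta)\). By (10) and right continuity,

\[
\varepsilon v(1-H(v))=\int_v^\theta H,\qquad \ell(\theta)\le v<\theta.
\]

By Gronwall's inequality, this equation has at most one bounded solution. By Lemma 4, the distribution function of \(z_1\) is a solution. Hence \(z\) has the law of \(z_1\), which has no atom at \(\theta\), and \(p=P(z)\) almost surely. Play stays at regular histories until \(\underline v\) is posted, which proves the claim. □

**Proof of Proposition 3.** For (a), fix \(a\le z<\bar v\). Then \(G(z)\to0\), and

\[
\frac{G(z)}{\Delta}\to\frac{r\,x^*(z)}{1-x^*(z)},
\]

which is the stated rate. The first limit shows that the threshold converges in probability to \(\bar v\), so the price converges to \(\bar v-U^*(\bar v)=\bar v-R^*\). The second limit and independence give the Poisson process.

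For (b), let \(I\) be independent of the \(Z_n\), with \(\mathbb P(I=n)=\varepsilon\delta^n\) for \(n\ge0\). Put \(Y=Z_1\cdots Z_I\), so that \(P(\theta)=\mathbb E\max\{\underline v,\theta Y\}\). For integers \(j\ge1\), integration gives

\[
\mathbb EZ_1^j=\frac{1-\varepsilon\gamma^j}{\delta+\varepsilon j},\qquad
\mathbb EY^j=\frac{\varepsilon}{1-\delta\,\mathbb EZ_1^j}=\frac{\delta+\varepsilon j}{j+\delta\gamma^j}.
\]

The case \(j=1\) gives the formula for \(W\) when \(\underline v=0\).

As \(\delta\to1\), we have \(\gamma\to1\), so \(\mathbb EZ_1^j=1-j\varepsilon+o(\varepsilon)\) and \(\mathbb EY^j\to1/(j+1)\). Thus \(Y\) converges in distribution to the uniform law on \([0,1]\). It follows that \(P(\theta)\to(\theta^2+\underline v^2)/(2\theta)\) for \(\theta>0\). The convergence is uniform because \(P\) is 1-Lipschitz. This gives the limit of \(W(\bar v)\).

If \(n\Delta\to s\), the first two moments of \(Z_1\cdots Z_n\) converge to \(e^{-rs}\) and \(e^{-2rs}\). Hence \(z_n\to\theta_s\) in probability, which gives the limiting price. □

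**Proof of Corollary 1.** Note that \(a<\gamma\bar v\). First let \(\underline v>0\), and suppose that \(W(\bar v)=R^*\). By Lemma 1, the equilibrium of Proposition 2(a) then has \(U=U^*\). Its regret equals \(R^*\) at almost every \(v\in(a,\bar v)\). But (12) makes the regret strictly smaller on \((a,\gamma\bar v)\). Hence \(W(\bar v)>R^*\), and Proposition 2(c) applies.

Now let \(\underline v=0\), and suppose that some equilibrium has regret \(R^*\). Its initial utility function is \(U^*\). Since \(U^*(a)=0\), almost surely no price below \(a\) is posted. At almost every history on the path, all types below \(a\) therefore remain and never buy, so \(R(h)\ge a\).

Proposition 2(b) then gives \(\theta(h)\ge a':=a(1+\delta\gamma)/\gamma>a\). For \(v\in(a,a')\), every price on the path is thus rejected with positive probability by a higher type. By (1), type \(v\) strictly prefers to reject it. He never buys, contradicting \(U^*(v)>0\). □

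**Proof of Corollary 2.** All types are present from period \(M\) on, so the proof of Proposition 2(b) applies to those histories. It gives \(c_M\le W(\bar v)-R^*\). Lemma 3 then gives the bounds.

For existence, use the strategies of Proposition 2(a) from period \(M\) on, starting in state \(\bar v\) regardless of earlier prices. Proceed backward. Suppose the next period has history-independent utility \(U\) and payment \(\pi\), and let present customers accept when \(p\le v-\delta U(v)\).

Since \(v-\delta U(v)\ge\delta\pi(v)\), each present type's regret is bounded and lower semicontinuous in \(p\). Prices above \(\bar v\) are all equivalent. The worst-case expected regret over present types is therefore lower semicontinuous on the weakly compact set of distributions on \([0,\bar v+1]\). Choose a minimizer and use it at every history of that period. The regret from later arrivals does not depend on this choice, so Definition 1 holds. □

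**Proof of Proposition 4.** Let \(U\) denote the utility function of the types with \(\beta=\delta\). A type with smaller \(\beta\) obtains at most \(\delta U(v\mid hp)\) by waiting, so he accepts whenever \(v-p>\delta U(v\mid hp)\). This is all that cases (i)–(iii) in the proof of Lemma 3 require of him. Inequality (8) and the identification of \(\sigma^*\) use only the types with \(\beta=\delta\). The uniqueness proof is thus unchanged.

For existence, use \(\sigma^*\) and let every type accept when indifferent. Each type then accepts whenever \(p\le q(v)\), or \(p\le v\) in a last period. Let \(c\) be the supremum of \((\rho-R^*)^+\) over all types and histories. The regret is at most \(R^*\) in a last period. In other periods, cases (i)–(iii) with no price cut, together with (7), bound it by \(R^*+\delta c\). Hence \(c=0\). Lemma 1, applied to the types with \(\beta=\delta\), excludes profitable deviations. □

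**Proof of Proposition 5.** Write \(\underline v=\min V\), \(\bar v=\max V\) and \(R^*=R^*(V)\). Let \(\mathcal M\) be the set of pairs \((x,\pi)\) with regret at most \(R^*\) that satisfy the constraints of a mechanism, except possibly \(U\ge0\). Any mechanism with regret \(R\) becomes a member of \(\mathcal M\) when its payments are raised by \(R-R^*\). For \(y\in\mathbb R\), define

\[
U^*(y)=\sup\{yx(v)-\pi(v):(x,\pi)\in\mathcal M,\ v\in V\}.
\]

This function is finite, convex, nondecreasing and 1-Lipschitz. On \(V\), it is the supremum of the members' utilities. Thus every mechanism with regret \(R\) has \(U\le U^*+R-R^*\).

Letting \(R\downarrow R^*\) gives \(U^*(\underline v)\ge0\). If this inequality were strict, some member would have \(U(\underline v)>0\). Raising its payments by \(U(\underline v)\) would give a mechanism with regret below \(R^*\). So \(U^*(\underline v)=0\).

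Let \(x^*\) be the right derivative of \(U^*\) on \([\underline v,\bar v)\). Set \(x^*(\bar v)=1\) and \(\pi^*(y)=yx^*(y)-U^*(y)\). For \(v\in V\), choose members with \(U_n(v)\to U^*(v)\) and \(x_n(v)\to\xi\). Then \(\xi\) is a subgradient of \(U^*\) at \(v\), so \(\xi\le x^*(v)\). Hence

\[
\pi^*(v)\ge v\xi-U^*(v)=\lim_n\pi_n(v)\ge v-R^*,
\]

which gives (4) on \(V\).

Define \(q\) and \(G\) on \([\underline v,\bar v]\) as before. The proofs of Lemmas 2 and 3 and the existence proof in Proposition 1 use only the properties just established. As before, Lemma 3 gives \(c_t=0\) for all \(t\). □

**Proof of Proposition 6.** *Part (a).* Under the constant price \(\bar v/2\), with ties accepted, the worst-case regret is \(\bar v/2\). A lower current price raises the regret against a new arrival of type \(\bar v\). A higher one leaves the types just below \(\bar v/2\) unserved. So this is an equilibrium.

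In any equilibrium, let \(c=\sup_h(R(h)-\bar v/2)^+\). By (2), every equilibrium price satisfies \(\bar v-p\le U(\bar v\mid h)\le\bar v/2+c\). Hence \(U(v\mid h)\le v-\bar v/2+c\) for \(v\ge\bar v/2\), and all such types accept the deviation \((\bar v/2-\delta c-\eta)^+\) when present. Lower types have regret at most \(\bar v/2\), and later arrivals have regret at most \(\delta(\bar v/2+c)\). Thus \(c\le\delta c+\eta\) for every \(\eta>0\), so \(c=0\).

All equilibrium prices are therefore at least \(\bar v/2\). Types just below \(\bar v/2\) never buy, so the regret is exactly \(\bar v/2\).

*Part (b).* Now \(z_1=\max\{\underline v,\theta/(1+\varepsilon)\}\). We have \(\varepsilon z_1\ge\theta-z_1\), with equality if \(z_1>\underline v\). By (9), \(g(v,z_1)\le W(\theta)\) for all \(v\in[\underline v,\theta]\). This is the only consequence of Lemma 4 used to prove Proposition 2(b).

For existence, use the strategies and the verification of the customer's incentives from Proposition 2(a). Accepting types have regret at most \(W(\theta)\), with equality at \(v=\theta\). Rejecting types satisfy \(s(v,\theta)\ge\delta s(v,z_1)\), so iteration gives \(s\ge0\).

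Let \(\theta>\underline v\). A deviation with threshold \(z\le z_1\) gives type \(\theta\) regret at least \(W(\theta)\). One with \(z>z_1\) gives type \(z\) regret

\[
\varepsilon z+\delta W(z)\ge\theta-z_1+\delta W(z_1)=W(\theta).
\]

So no deviation is profitable. Finally, \((1+\varepsilon)^{-j}=1-j\varepsilon+o(\varepsilon)\), and the limits in Proposition 3(b) follow as before. □

**Proof of Proposition 7.** Let

\[
\kappa_t=\delta^{t-1},\qquad w_t=\prod_{j\ge t}(1+\varepsilon\kappa_j)^{-1},\qquad k_t=1+\varepsilon\kappa_t-w_{t+1}=(1-w_t)(1+\varepsilon\kappa_t).
\]

Then \(w_t\to1\) and \(k_t>0\). Fix an equilibrium, and let \(L(h)\) be the worst-case lifetime loss. Let \(c_t\) be the supremum of \((L(h)-w_t\theta(h))^+\) over period-\(t\) histories.

At such a history, put \(\theta=\theta(h)\) and \(z=\theta/(1+\varepsilon\kappa_t)\). For \(\eta>0\), consider the price given by \(\kappa_tp=(k_tz-c_{t+1}-\eta)^+\). An accepting type has loss at most \(w_t\theta+c_{t+1}+\eta\). If some positive type rejects, then \(p>0\), and by (1) and (2) each rejecting type satisfies

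\[
\kappa_t(v-p)\le L(hp)-(1-\kappa_{t+1})v.
\]

Taking the supremum gives \(k_t\theta(hp)\le\kappa_tp+c_{t+1}<k_tz\). Rejecting types thus have loss at most \(w_{t+1}z+c_{t+1}=w_t\theta+c_{t+1}\). So \(c_t\le c_{t+1}\). Since \(c_t\le(1-w_t)\bar v\to0\), every \(c_t\) is zero.

The regret is therefore at most \(w_1\bar v\). The inequality \(\ln(1+y)\ge y-y^2/2\) gives \(w_1\le e^{-1+\varepsilon/2}\), and Lemma 1 gives the lower bound.

For existence, use the strategies of Proposition 2(a) with the price function \(P_t(z)=k_tz/\kappa_t\) and the threshold \(\theta/(1+\varepsilon\kappa_t)\). We have

\[
P_t(z)=\varepsilon z+\delta P_{t+1}\!\left(\frac{z}{1+\varepsilon\kappa_{t+1}}\right),\qquad \kappa_tP_t\to0.
\]

So \(P_t\) is \(\varepsilon\) times the discounted sum of current and future thresholds, and the customer's incentives hold as before.

Let \(\theta_j\) be the state in period \(j\) along the continuation from \(\theta_t=\theta\). The product \(w_j\theta_j\) is constant. A type who buys in period \(j\) has loss at most \(w_j\theta_j\), and a type who never buys has loss \(v\le\lim_j\theta_j=w_t\theta\). The worst-case loss is thus \(w_t\theta\), attained at \(v=\theta\). A lower current threshold raises the loss against type \(\theta\). A higher threshold \(z'\) gives type \(z'\) the loss \(w_{t+1}z'>w_t\theta\). Hence no deviation is profitable. □
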